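# Smoothed Complexity of the Partition for Convex Linear-Quadratic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact solution of a convex linear-quadratic Markov decision process with linear inequality constraints is described by a polyhedral partition, whose size can be doubly exponential in the horizon. We study this size after a small random perturbation of the constant terms, drawn independently for each stage and exogenous state. Consider $n$ stages, $l$ exogenous states, $m$ state variables and $q$ constraints per stage, and let $N$ count the regions that meet the unit box. For Gaussian noise of size $\sigma$, on the event that optimal states and costates are bounded by $R$, we prove that $N^{1/m}$ has expectation at most $q(\Lambda^{6m}l)^n$. Here $\Lambda=60\kappa R/\sigma$, and $\kappa$ bounds the coefficient matrices. The bound does not depend on the number of actions or on the transition probabilities, and it covers multistage stochastic linear programs. For uniform noise, fixed $m\ge3$, $l\ge m$, and stage problems of bounded size and scale, we show that the largest value of $\mathbb E\log N$ has order $n\log(l/\sigma)$ when $n$ is large and $2^{-2^{n/4}}\le\sigma\le n^{-2}$. A fractional moment is needed: for $m\ge3$, if very small transition probabilities are allowed, every moment of order above $2/m$ can be doubly exponential.

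*Key words:* Markov decision processes, Smoothed analysis, Partitioning, Multistage stochastic programming, Monotone operators

## 1. Introduction

Linear inequality constraints break the closed-form solution of a Markov-jump linear-quadratic problem into pieces. Chen, Kou, and Wang (2018) compute these pieces by partitioning the state space, and they use the result to solve problems in order execution and electricity trading. The cost of such an exact method is governed by the number of regions.

For a scalar action, $n$ decision stages and $l$ exogenous states, their bound on this number is $3^{nl^n}$. Their random instances have far fewer regions, although the counts are erratic: in the largest setting, 1000 instances give a mean of 1270.2 with a standard error of 744.1. Their paper ends by calling for an analysis of the gap between the bound and the observations.

We give a smoothed analysis, for vector actions and general polyhedral constraints. Suppose that the problem is convex and that its states and costates are bounded. After a perturbation of the constant terms, the number of regions in a bounded box is then singly exponential in the horizon with high probability. Rare perturbations can nevertheless make its mean doubly exponential.

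### 1.1. Background on Smoothed Analysis

In smoothed analysis (Spielman and Teng 2004), an adversary chooses an instance, and its data are then perturbed slightly at random. A good smoothed bound says that hard instances are fragile.

A Markov decision process (MDP) poses a particular difficulty. Written on its scenario tree, it is a convex program with about $ql^n$ constraints, but it contains only $nl$ distinct stage problems. Perturbing every node of the tree independently would destroy the Markov structure. We must therefore perturb the stage problems themselves, so that each random number recurs at exponentially many nodes. The usual argument, which fixes all but a few constraints and exploits the randomness of those few, is no longer available.

### 1.2. Main Contribution and Literature Review

The paper makes three contributions. (1) For convex problems, on the event that states and costates are bounded, we bound $\mathbb E N^{1/m}$ by a single exponential (Theorem 1). The regions can be listed in time polynomial in $N$ and the size of the tree. (2) For uniform noise and $m\ge3$, we give lower bounds that match up to a constant factor in the exponent, over a wide range of noise levels (Corollary 1). (3) For $m\ge3$ and unrestricted transition probabilities, we show that the order $1/m$ of the moment cannot be raised beyond $2/m$ (Theorem 2).

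Piecewise quadratic solutions appear in Louveaux (1980) for stochastic programs and in Bemporad et al. (2002) for deterministic control. Forcier, Gaubert, and Leclère (2024) obtain polynomial-time results for stochastic linear programs when both the horizon and the dimensions are fixed. The bounds for dual dynamic programming in Lan (2022) and Leclère (2026) concern approximate solutions. Our subject is the exact solution as the horizon grows.

The closest smoothed analyses count the pieces of a one-parameter path: Spielman and Teng (2004) for the shadow-vertex simplex method, and Li and Singer (2018) for the lasso. Kelner and Spielman (2006) and Bach et al. (2025) leave the constraint matrix unperturbed, as we do, but they give each constraint its own random number. Christ and Yannakakis (2023) prove superpolynomial smoothed lower bounds for policy iteration in finite MDPs. We know of no earlier smoothed bound for a multistage program whose noise is shared across the tree. Fractional moments are used as a measure of smoothed complexity by Beier and Vöcking (2006).

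Our upper bound uses two classical tools. One is Minty's (1962) parametrization of a monotone graph, with the resulting area bound (Alberti and Ambrosio 1999). The other is averaging over translations, as in integral geometry (Schneider and Weil 2008). Our lower bounds combine the decreasing weights of Klee and Minty (1972), the composition of sawtooth maps (Telgarsky 2016), and the midpoint recursion of Savitch (1970).

Section 2 contains the model and the main results, and Sections 3 and 4 give two applications. The proofs are in the appendices.

## 2. A Class of Perturbed Markov Decision Processes

### 2.1. Formulation

Let $S_0,\dots,S_{n-1}$ be a Markov chain on $l$ exogenous states, with an arbitrary initial law and arbitrary, possibly time-dependent, transition probabilities. At stage $i$, the decision maker observes $S_i$ and the state $x_i\in\mathbb R^m$ and then chooses an action $u_i$. With $z_i=(x_i,u_i)$, the problem is

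$$
\begin{aligned}
J(x)=\min\quad&\mathbb E\sum_{i=0}^{n-1}\Big(\tfrac12 z_i'C_{i,S_i}z_i+c_{i,S_i}'z_i\Big)\\
\text{s.t.}\quad&D_{i,S_i}z_i\le b_{i,S_i},\qquad x_{i+1}=A_{i,S_i}z_i+d_{i,S_i},\qquad x_0=x.
\end{aligned}\tag{1}
$$

The dimension of the action is arbitrary, may depend on $(i,S_i)$, and may be zero. Each matrix $D_{i,s}$ has at most $q$ rows, where $q\ge1$. We drop the subscripts of the data when they are clear.

**Assumption 1.** *Each $C$ is symmetric and positive semidefinite, and no $u\neq0$ satisfies both $C(0,u)=0$ and $D(0,u)=0$. The matrices $A$, $C$ and $D$ have operator norm at most $\kappa$, where $\kappa\ge1$.*

The matrices and the transition probabilities are fixed. Only the constant terms are random.

**Assumption 2.** *The $nl$ vectors $\omega_{i,s}=(b_{i,s},c_{i,s},d_{i,s})$ are independent. Each has a density that is at most $\phi$ times the density of some Gaussian vector with covariance at least $\sigma^2I$, where $0<\sigma\le1$.*

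*Gaussian noise* adds independent $\mathcal N(0,\sigma^2)$ variables to arbitrary nominal values, and has $\phi=1$. *Uniform noise* adds independent variables uniform on $[-\sigma,\sigma]$, and allows $\phi=3^{\max\dim\omega_{i,s}}$. The perturbation is drawn once, before the problem is solved, and the decision maker knows it.

A *node* $v$ is a history $(s_0,\dots,s_i)$ with probability $P_v>0$. It carries the data of $(i,s_i)$. The optimality conditions of (1) are, at every node,

$$
\begin{gathered}
y_v=Az_v+d,\qquad Dz_v+w_v=b,\qquad w_v\ge0,\quad\lambda_v\ge0,\quad w_v'\lambda_v=0,\\
Cz_v+c+D'\lambda_v+A'\bar p_v=(p_v,0),\qquad \bar p_v=\sum_{v'\text{ child of }v}\frac{P_{v'}}{P_v}\,p_{v'}.
\end{gathered}\tag{2}
$$

Here $z_v=(x_v,u_v)$, with $x_v=x$ at stage 0 and $x_{v'}=y_v$ for each child $v'$ of $v$. The *costate* $p_v$ is a subgradient at $x_v$ of the cost-to-go from node $v$.

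An *active set* $B$ is a set of pairs consisting of a node and one of its constraints. Let $\mathcal Z_B$ be the polyhedron of solutions of (2), with $x$ free, whose slacks vanish on $B$ and whose multipliers vanish off $B$. The *region* of $B$ is the projection of $\mathcal Z_B$ onto $x$. We study

$$N=\#\{B:\text{ the region of }B\text{ meets }[-1,1]^m\}.$$

Lower-dimensional regions are included in this count.

For $R\ge2$, let $\mathcal B_R$ be the following event: for every $x\in[-2,2]^m$, system (2) has a solution, and in every solution all the vectors $y_v$ and $p_v$ lie in $[-R,R]^m$. The number $R$ sets the scale against which the noise is measured. We impose no bound on actions, slacks or multipliers.

### 2.2. A Simple Case: An Uncontrolled State

The following instance shows what size to expect. Let the $S_i$ be independent and uniformly distributed. Nominally, let $x_{i+1}=x_i$, with no action or cost before the last stage. At the last stage, choose $u\in\mathbb R^m$ at cost $|u|^2/2$, subject to $x_{n-1}-u\le0$. Add uniform noise with $\sigma\le1/(n+2)$.

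Fix a scenario, and let $c^u$ be the linear cost of its last action. Apart from affine terms, the scenario contributes to $J$ a positive multiple of

$$\sum_{k=1}^m\big(x(k)-t(k)\big)_+^2,\qquad t=b_{n-1,s_{n-1}}-c^u-\sum_{i\le n-2}d_{i,s_i}.$$

For each coordinate $k$, the $l^n$ thresholds $t(k)$ lie in $(-1,1)$ and are almost surely distinct. Hence $J$ has $(l^n+1)^m$ distinct quadratic pieces in the unit box. Since $J$ is quadratic on each region (Proposition 1 below),

$$N\ge l^{mn}\quad\text{almost surely.}\tag{3}$$

In this instance $q=m$, we may take $\kappa=2$, and $\mathcal B_5$ always holds.

Here each constraint of the tree switches along a single hyperplane. With a controlled state, the switching set of one constraint is bent by the switches of all the others. It can fold back many times, and the folds can multiply from one stage to the next.

### 2.3. The General Case

The main theorem limits the effect of this folding to a fixed factor per stage.

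**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $R\ge2$ and $\Lambda=60\kappa R/\sigma$. Then*

$$\mathbb E\big[N^{1/m}\,\mathbf 1_{\mathcal B_R}\big]\le q\,\big(\phi\,\Lambda^{6m}\,l\big)^n.$$

*Consequently, for every $\delta>0$, with probability at least $\mathbb P(\mathcal B_R)-\delta$,*

$$N\le (q/\delta)^m\big(\phi\,\Lambda^{6m}\,l\big)^{mn}.\tag{4}$$

For fixed $m$, $\phi$, $\Lambda$ and $\delta$, and for $l\ge2$, the bound (4) is polynomial in $q$ and in the number $l^n$ of scenarios. By (3), its exponent $mn$ in $l$ cannot be lowered.

The proof tracks volumes instead of counts. The graph of the subdifferential of a cost-to-go function is a polyhedral surface in $\mathbb R^{2m}$, and we follow the total volume of its faces of each codimension $j$. A Bellman step intersects products of such faces with hyperplanes, which the noise of the current stage places at random. At most $j$ successors contribute a degenerate constraint to a face of codimension $j$. All the other successors together form one monotone graph, whose volume is bounded however many pieces it has. The resulting recursion is homogeneous of degree $j$, so it becomes linear after taking $j$th roots.

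The regions can be listed by a search over neighboring active sets. Searches of this kind are known in parametric programming (Columbano, Fukuda, and Jones 2009; Arnström and Axehill 2024).

**Algorithm 1** (Listing the regions)

1. Solve (2) at $x=0$. Mark the set of constraints that have positive multipliers.
2. Take a marked set $B$ that has not been processed. For each $B'$ that differs from $B$ in one element, test by linear programming whether the region of $B'$ meets $[-1,1]^m$. If it does, mark $B'$.
3. Repeat step 2 until every marked set has been processed.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) On each region, $J$ agrees with a polynomial of degree at most two, and with an affine function if all $C=0$.*

*(ii) On $\mathcal B_R$, Algorithm 1 lists all $N$ active sets. It solves one convex quadratic program and at most $qnl^nN$ linear programs, each of size polynomial in that of the tree formulation.*

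### 2.4. Lower Bounds

Theorem 1 pays a power of $1/\sigma$ at every stage, and it controls only a fractional moment. Both features are necessary, even for linear costs.

**Theorem 2.** *Let $m\ge3$ and $l=m$. There are instances with the following properties. All of them satisfy Assumption 1, have $C=0$, at most one action per stage and uniform noise, and satisfy $\mathcal B_5$ for every realization of the noise.*

*(i) For $n\ge256$ and $2^{-2^{n/4}}\le\sigma\le n^{-2}$, there is an instance with $q=7$ and $\kappa=6$ in which $N\ge\sigma^{-mn/180}$ for every realization.*

*(ii) For each $\alpha>2/m$, there are constants $q$ and $\kappa$ such that, for all large $n$ and $\sigma=n^{-2}$, some instance has $\mathbb E N^\alpha\ge2^{2^{n/3}}$.*

Take $\alpha=1$ in part (ii). By Theorem 1, these instances have $n^{O(n)}$ regions with probability 0.99, and yet their mean number of regions is doubly exponential. They use doubly exponentially small transition probabilities. In part (i), every positive transition probability is at least $\sigma$.

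**Corollary 1.** *Fix $m\ge3$. Consider the instances with uniform noise and at most $m$ actions and $m+4$ constraints per stage, which satisfy Assumption 1 with $\kappa=6$ and always satisfy $\mathcal B_5$. For $l\ge m$, $n\ge256$ and $2^{-2^{n/4}}\le\sigma\le n^{-2}$,*

$$\sup\ \mathbb E\log N=\Theta\big(n\log(l/\sigma)\big),$$

*where the supremum is over these instances and the constants depend only on $m$.*

## 3. Application One: Constrained Linear-Quadratic Control

The event $\mathcal B_R$ can be verified from the data in two common situations.

**Corollary 2.** *Consider instances of growing horizon that satisfy Assumption 1 and have uniform noise. Suppose that $m$, $q$, $l\ge2$ and $\sigma$ are fixed, and that the action dimensions and all data are bounded. The conditions below are to hold for every realization, with constants independent of $n$.*

*(i) Suppose that the constraints involve only the action and define nonempty subsets of a fixed ball. Suppose also that the block of each $A$ acting on the state has norm at most $\rho<1$. Then $N\le\delta^{-m}(l^n)^{O(1)}$ with probability at least $1-\delta$.*

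*(ii) Suppose that the constraints imply $|u|=O(1+|x|)$, and that the positive initial and transition probabilities are bounded away from zero. Suppose also that every $x\in[-2,2]^m$ admits a policy whose slacks are bounded away from zero. Then $N\le\delta^{-m}2^{O(n^2)}$ with probability at least $1-\delta$.*

The growth condition in part (ii) holds for the two-sided affine constraints in formulation (5) of Chen, Kou, and Wang (2018). Under the remaining conditions, part (ii) replaces their doubly exponential bound for the regions in the unit box, with no stability assumption.

Those authors also allow stage costs that are not convex. Theorem 1 extends to this case when the total cost is strictly convex in the actions along every path. To see this, remove the constraints and the constant terms. The value functions are then finite quadratic forms $x'H_{i,s}x/2$. Let $\bar H$ be the conditional mean of the next such matrix, and add $(y'\bar Hy-x'Hx)/2$ to each stage cost, where $y$ is the next state.

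The new quadratic coefficient is $C+A'\bar HA-\operatorname{diag}(H,0)$. It is positive semidefinite by the Bellman equation, and its action block is positive definite. The solutions of (2) are unchanged, except that $p_v$ becomes $p_v-Hx_v$, so $N$ is unchanged. The noise undergoes the invertible map $c\mapsto c+A'\bar Hd$. If every $\|H_{i,s}\|\le h$, Theorem 1 therefore applies with $(\kappa,R,\sigma)$ replaced by

$$\big(\kappa+\kappa^2h+h,\ \ R(1+\sqrt m\,h),\ \ \sigma/(1+\kappa h)\big).$$

## 4. Application Two: Multistage Stochastic Linear Programs

When $C=0$, problem (1) is a multistage stochastic linear program with Markovian data, written after eliminating any equality constraints within a stage. Its value function is polyhedral. Bounding each backward step by the size of a hyperplane arrangement raises the previous bound to a power, and so gives a doubly exponential estimate.

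Analyses of dual dynamic programming commonly assume bounded states and Lipschitz cost-to-go functions (e.g., Lan 2022). After perturbation, conditions of the same kind control the exact solution.

**Corollary 3.** *Let $C=0$, let Assumption 1 hold, and use Gaussian noise. Suppose that the following holds with probability at least $1-\delta$: from every $x\in[-2,2]^m$ an optimal policy exists, all optimal trajectories stay in $[-R,R]^m$, and the cost-to-go functions are finite and $R$-Lipschitz near the states visited. Then, with probability at least $1-2\delta$, the function $J$ has at most*

$$(q/\delta)^m\,l^{mn}\,(60\kappa R/\sigma)^{6m^2n}$$

*affine pieces on $[-1,1]^m$.*

The exponents involve only the state dimension and the horizon. The stage problems may have any number of decision variables, and no subdeterminant or smallest probability enters the bound.

## 5. Conclusion and Future Research

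For convex constrained linear-quadratic MDPs with bounded states and costates, perturbing the constant terms makes the partition of a bounded box singly exponential with high probability. Its mean size can remain doubly exponential.

This agrees qualitatively with the experiments of Chen, Kou, and Wang (2018), but our theorems do not cover their sampling scheme, which uses time-invariant random matrices and counts regions in all of $\mathbb R^m$. An analysis of that scheme remains open. So does the critical order of the moments, which for $m\ge3$ lies between $1/m$ and $2/m$. We also do not know whether the mean is singly exponential when the positive transition probabilities are bounded away from zero.

## References

Alberti, G., L. Ambrosio. 1999. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230** 259–316.

Arnström, D., D. Axehill. 2024. A high-performant multi-parametric quadratic programming solver. *Proc. IEEE CDC*.

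Bach, E., A. E. Black, S. Huiberts, S. Kafer. 2025. Beyond smoothed analysis: Analyzing the simplex method by the book. Preprint.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**(4) 855–881.

Bemporad, A., M. Morari, V. Dua, E. N. Pistikopoulos. 2002. The explicit linear quadratic regulator for constrained systems. *Automatica* **38**(1) 3–20.

Chen, N., S. Kou, C. Wang. 2018. A partitioning algorithm for Markov decision processes with applications to market microstructure. *Management Sci.* **64**(2) 784–803.

Christ, M., M. Yannakakis. 2023. The smoothed complexity of policy iteration for Markov decision processes. *Proc. STOC*. arXiv:2212.00083.

Columbano, S., K. Fukuda, C. N. Jones. 2009. An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. *Polyhedral Computation*, AMS. arXiv:0807.2318.

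Forcier, M., S. Gaubert, V. Leclère. 2024. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.* **34**(1).

Kelner, J. A., D. A. Spielman. 2006. A randomized polynomial-time simplex algorithm for linear programming. *Proc. STOC*.

Klee, V., G. J. Minty. 1972. How good is the simplex algorithm? *Inequalities III*, Academic Press, 159–175.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Math. Programming* **191**.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Li, Y., Y. Singer. 2018. The well-tempered lasso. *Proc. ICML*.

Louveaux, F. V. 1980. A solution method for multistage stochastic programs with recourse with application to an energy investment problem. *Oper. Res.* **28**(4) 889–902.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* **4**(2) 177–192.

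Schneider, R., W. Weil. 2008. *Stochastic and Integral Geometry*. Springer.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51**(3) 385–463.

Telgarsky, M. 2016. Benefits of depth in neural networks. *Proc. COLT*.

## Appendix A: Proofs of the Upper Bounds

Throughout, $\tau=\sigma/(3\kappa)$ and $\theta=10R/\tau=\Lambda/2$. The sets to which we apply the lemmas are semialgebraic jointly in their coordinates and the data, so all the random quantities below are measurable.

### A.1. Families of Convex Sets

Write $\operatorname{vol}_k=(2R)^{-k}\mathcal H^k$, where $\mathcal H^k$ is Hausdorff measure and $\mathcal H^0$ counts points. A *$k$-family* $\mathcal F$ is a finite indexed family of random convex sets in a Euclidean space, each almost surely of dimension at most $k$. For $k<0$, this means that the sets are empty. The *density* of the family is

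$$\|\mathcal F\|=\sup_Q\ \mathbb E\sum_{F\in\mathcal F}\operatorname{vol}_k(F\cap Q),$$

where $Q$ ranges over the closed axis-parallel cubes of side $2R$. We set $\|\mathcal F\|=0$ if $k<0$.

Three facts follow from the definition.

- The pairwise products of the sets of a $k$-family and an independent $k'$-family form a $(k+k')$-family. Its density is at most the product of the two densities.
- Passing to convex subsets does not increase the density.
- Deleting coordinates that always lie in $[-R,R]$ does not increase the density.

**Lemma 1.** *Let $\mathcal F$ be a finite family of convex sets in $\mathbb R^k\times\mathbb R^k$. Suppose that $(t-\tilde t)'(r-\tilde r)\ge0$ for any two points $(t,r)$ and $(\tilde t,\tilde r)$ of its members, with strict inequality when they are taken from different members. Then $\mathcal F$ is a $k$-family, and $\sum_F\operatorname{vol}_k(F\cap Q)\le2^k$ for every cube $Q$ of side $2R$.*

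*Proof of Lemma 1:* The strict inequality makes the members disjoint. On their union,

$$|(t+r)-(\tilde t+\tilde r)|^2\ge|t-\tilde t|^2+|r-\tilde r|^2.$$

Thus the linear map $(t,r)\mapsto t+r$ is injective there and has a 1-Lipschitz inverse. It sends $Q$ into a cube of side $4R$ in $\mathbb R^k$. Both claims follow. □

Let $g$ be a Gaussian variable with variance $\tau^2$ and any mean, independent of $\mathcal F$, and let $\chi\in\{0,1,-1\}$. To *pin* a coordinate $t_1$ is to intersect every member with the hyperplane $t_1=\chi t_2+g$, where $t_2$ is another coordinate, and then to delete $t_1$.

**Lemma 2.** *Pinning turns a $k$-family into a $(k-1)$-family and multiplies its density by at most $\theta$.*

*Proof of Lemma 2:* Put $\ell(t)=t_1-\chi t_2$. If $\ell$ is constant on a member, the intersection is almost surely empty. Otherwise its dimension is smaller than that of the member. This proves the first claim, and also the second when $k\le0$.

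Let $k\ge1$. Rescale so that $2R=1$; the standard deviation of $g$ becomes $\tau_0=\tau/(2R)\le1$. For each member $F$ and unit cube $Q$, Fubini's theorem in the affine hull of $F$ gives

$$\int\mathcal H^{k-1}\big(F\cap Q\cap\{\ell=a\}\big)\,da\le\sqrt2\,\mathcal H^k(F\cap Q).$$

Fix a unit cube $Q'$ in the remaining coordinates, and apply this inequality to $[\nu,\nu+1]\times Q'$ for each $\nu\in\mathbb Z$. On these cubes, $\ell$ takes values in successive integer translates of an interval of length 2. At most three of the intervals contain the mode of $g$. On each side of the mode, the suprema of the density of $g$ over the other intervals sum to at most its maximum plus $1/2$. The sum of all the suprema is therefore at most

$$\frac{5}{\sqrt{2\pi}\,\tau_0}+1\le\frac3{\tau_0}.$$

Deleting a coordinate does not increase $\mathcal H^{k-1}$. So the density is multiplied by at most $3\sqrt2/\tau_0\le\theta$. □

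### A.2. One Bellman Step

For a stage $i$ and a probability vector $\pi$, the *tail system* $(i,\pi)$ is system (2) for stages $i,\dots,n-1$, started at a free state $x$ with $S_i\sim\pi$. The *port* of a solution is $(x,\bar p)$, where $\bar p$ is the $\pi$-average of the costates at stage $i$. For $i=n$, there are no nodes and $\bar p=0$. A solution is *bounded* if $x$ and all its vectors $y_v$ and $p_v$ lie in $[-R,R]^m$.

Take two solutions, mark the second with a tilde, and write $\Delta$ for their difference. By (2),

$$\Delta x_v'\Delta p_v=\Delta z_v'C\Delta z_v-\Delta w_v'\Delta\lambda_v+\Delta y_v'\Delta\bar p_v.$$

Summing with the node probabilities of the tail system and using complementarity gives

$$\Delta x'\Delta\bar p=\sum_vP_v\big(\Delta z_v'C\Delta z_v+w_v'\tilde\lambda_v+\tilde w_v'\lambda_v\big).\tag{5}$$

Every term on the right is nonnegative.

The *pattern* of a solution records, for each constraint at each node, whether the slack is positive, the multiplier is positive, or both are zero. In the last case the constraint is *degenerate*. The *order* of a pattern is its number of degenerate constraints.

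Let $\mathcal F_j(i,\pi)$ be the family indexed by the patterns of order $j$, in which each member is the set of ports of the bounded solutions with that pattern. These sets are convex and lie in $[-R,R]^{2m}$. For $0\le j\le m$, put

$$\mu_j(i,\pi)=\sum_{F\in\mathcal F_j(i,\pi)}\operatorname{vol}_{m-j}(F),\qquad Z(i,\pi)=\max_{1\le j\le m}\big(2^{-m}\mu_j(i,\pi)\big)^{1/j}.$$

If two solutions have different patterns of order zero, some constraint has a positive slack in one and a positive multiplier in the other. Then (5) is strictly positive. By Lemma 1, for every realization, $\mathcal F_0$ is an $m$-family with $\mu_0\le2^m$. Hence

$$\mu_j(i,\pi)\le2^mZ(i,\pi)^j,\qquad 0\le j\le m.\tag{6}$$

**Lemma 3.** *Fix $i<n$ and $\pi$, and condition on the data of all later stages. Let $\pi^s$ be the law of $S_{i+1}$ given $S_i=s$ (arbitrary if $i=n-1$). Suppose that $\mathcal F_j(i+1,\pi^s)$ is an $(m-j)$-family for all $s$ and all $j\ge0$. Then so is $\mathcal F_j(i,\pi)$, and for $1\le j\le m$,*

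$$\mathbb E\,\mu_j(i,\pi)\le2^m\Big(\phi\Lambda^{3m}\sum_sY_s\Big)^j,\qquad Y_s=Z(i+1,\pi^s)+2\theta^2q.$$

*Proof of Lemma 3:* In Steps 1 and 2 we fix $s$ and assume that $\omega_{i,s}$ is Gaussian with covariance at least $\sigma^2I$.

*Step 1: splitting the noise.* Let $\xi,\bar\beta,\bar\gamma$ be vectors in $\mathbb R^m$, and let $\beta,\gamma$ have one entry for each constraint. Take all these entries to be independent $\mathcal N(0,\tau^2)$ variables, and put $\Xi=(\xi,0)$. We can represent $\omega_{i,s}$ in law as

$$b=b^\circ+\beta-D\Xi,\qquad c=c^\circ+C\Xi+D'\gamma+A'\bar\gamma,\qquad d=d^\circ+\bar\beta+A\Xi,$$

where $(b^\circ,c^\circ,d^\circ)$ is an independent Gaussian vector. Indeed, the linear map applied to $(\xi,\beta,\gamma,\bar\beta,\bar\gamma)$ has seven blocks of norm at most $\kappa$, and its other blocks vanish. Its norm is at most $3\kappa$, so it contributes a covariance of at most $\sigma^2I$.

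With $\hat x=x+\xi$ and $\hat z=(\hat x,u)$, the equations at the stage-$i$ node with exogenous state $s$ become

$$
\begin{gathered}
D\hat z+w=b^\circ+\beta,\qquad y=A\hat z+d^\circ+\bar\beta,\\
C\hat z+c^\circ+D'(\lambda+\gamma)+A'(\bar p+\bar\gamma)=(p,0).
\end{gathered}\tag{7}
$$

They no longer involve $\xi$. Consider the complementary solutions of (7) with $p\in[-R,R]^m$, continued by a bounded solution of $(i+1,\pi^s)$ with port $(y,\bar p)$. For each pattern of order $j$ on this whole subtree, take the set of the resulting pairs $(\hat x,p)$. Call this family $\mathcal G_j^s$. It is independent of $\xi$.

*Step 2: minimization.* We claim that $\mathcal G_j^s$ is an $(m-j)$-family, and that for $j\le m$,

$$\|\mathcal G_j^s\|\le(8\theta^2)^m\,Y_s^{\,j}.\tag{8}$$

Fix the set $K$ of degenerate constraints at the first node. Let $a=|K|$, and let $L$ be the set of its other constraints. Consider the auxiliary system

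$$
\begin{gathered}
D_L\hat z+w=b_L^\circ+\beta_L,\qquad w\ge0,\quad\lambda\ge0,\quad w'\lambda=0,\\
C\hat z+c^\circ+D_L'(\lambda+\gamma_L)=(p,0)+D_K'r_1+A'r_2,
\end{gathered}
$$

in which $r_1$ and $r_2$ are free. Put $t=(\hat x,D_K\hat z,A\hat z)$ and $r=(p,r_1,r_2)$. Any two solutions satisfy

$$\Delta t'\Delta r=\Delta\hat z'C\Delta\hat z+w'\tilde\lambda+\tilde w'\lambda.$$

By Lemma 1, the sets of pairs $(t,r)$ for the patterns of order zero on $L$ form a $(2m+a)$-family of density at most $2^{2m+a}$. This family is independent of $\beta_K,\gamma_K,\bar\beta,\bar\gamma$.

Take its product with $\mathcal F_{j-a}(i+1,\pi^s)$, which is fixed by the conditioning and has coordinates $(y,\bar p)$. We recover (7), with $w_K=\lambda_K=0$, by imposing

$$D_K\hat z=b_K^\circ+\beta_K,\qquad r_1=-\gamma_K,\qquad A\hat z=y-d^\circ-\bar\beta,\qquad r_2=-\bar p-\bar\gamma.$$

Given $(b^\circ,c^\circ,d^\circ)$, these are $2a+2m$ pins, each using its own independent Gaussian variable. Afterward, we delete the bounded coordinates $(y,\bar p)$. By Lemma 2, the resulting sets have dimension at most

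$$(2m+a)+(m-j+a)-(2a+2m)=m-j.$$

They contain the corresponding members of $\mathcal G_j^s$. There are at most $q^a$ choices of $K$ of size $a$. For $j\le m$, Lemma 2 and (6) therefore give

$$\|\mathcal G_j^s\|\le\sum_{a=0}^jq^a\,2^{2m+a}\,\theta^{2a+2m}\,2^m\,Z(i+1,\pi^s)^{j-a}\le(8\theta^2)^mY_s^{\,j}.$$

*Step 3: expectation over the exogenous state.* Let $j\ge1$. Classify the patterns of order $j$ of $(i,\pi)$ by their orders $j_s$ on the subtrees with $\pi_s>0$. Fix such a vector $(j_s)$, and put $I=\{s:j_s\ge1\}$, so that $|I|\le j$.

For each $s\in I$, replace the law of $\omega_{i,s}$ by its dominating Gaussian law. The original expectation of any nonnegative quantity is at most $\phi^{|I|}$ times the new one. In particular, events that are null under the new law were null under the original law.

Let $\pi_0=\sum_{s\notin I}\pi_s$. If $\pi_0>0$, the subtrees outside $I$ form a tail system with initial law $(\pi_s/\pi_0)_{s\notin I}$. Its family $\mathcal F_0$, with coordinates $(x,p^0)$, is an $m$-family of density at most $2^m$. If $\pi_0=0$, use instead the single set $[-R,R]^m\times\{0\}$.

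Take the product of this family with the families $\mathcal G^s_{j_s}$ for $s\in I$, whose coordinates we call $(\hat x^s,p^s)$. All the factors and all the vectors $\xi^s$, $s\in I$, are independent. Pin $\hat x^s=x+\xi^s$ for each $s\in I$. The resulting sets have dimension at most

$$m+\sum_{s\in I}(m-j_s)-m|I|=m-j,$$

and all their remaining coordinates lie in $[-R,R]$. The members of $\mathcal F_j(i,\pi)$ in the chosen class are their images under the map

$$\big(x,p^0,(p^s)_{s\in I}\big)\mapsto\Big(x,\ \pi_0p^0+\sum_{s\in I}\pi_sp^s\Big).$$

This linear map is 1-Lipschitz, because the squares of the weights sum to at most one. The claim about dimensions follows.

For $j\le m$, by (8) and Lemma 2, the class contributes to $\mathbb E\mu_j(i,\pi)$ at most

$$2^m\prod_{s\in I}\phi\,\theta^m(8\theta^2)^mY_s^{\,j_s}\le2^m(\phi\Lambda^{3m})^j\prod_sY_s^{\,j_s}.$$

The sum of the last product over all classes is at most $(\sum_sY_s)^j$. □

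### A.3. From Volumes to Regions

Let $\pi$ now be the law of $S_0$, and drop the argument $(0,\pi)$.

**Lemma 4.** *Fix a realization in $\mathcal B_R$ such that, for every $j\ge0$, the members of $\mathcal F_j$ have dimension at most $m-j$. Then $N^{1/m}\le4(Z+R)$.*

*Proof of Lemma 4:* Fix $\rho\in[1,2]^m$ and an active set $B$ counted by $N$. The polyhedron

$$\mathcal Z_B\cap\{|x(k)|\le\rho(k),\ k=1,\dots,m\}$$

is nonempty. We first show that it contains no line. Along a line, $x$, the slacks and the multipliers would be constant. Hence $D\Delta z_v=0$, and $C\Delta z_v=0$ by (5). Assumption 1 gives $\Delta z_v=0$ by forward induction, and then (2) gives $\Delta p_v=0$ by backward induction.

The polyhedron therefore has a vertex. The equations defining $\mathcal Z_B$ number $m$ fewer than the unknowns, so at least $m$ inequalities are tight at the vertex. Each tight inequality is either a degenerate constraint or a wall $x(k)=\pm\rho(k)$.

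On $\mathcal B_R$ the vertex is a bounded solution, so its pattern has some order $j\le m$. The corresponding member of $\mathcal F_j$ then contains a point that lies on $m-j$ walls with distinct coordinates. A pattern of order $j$ is compatible with exactly $2^j$ active sets. Thus

$$N\le\sum_{j=0}^m2^j\sum_{F\in\mathcal F_j}\ \sum_{|T|=m-j}\mathbf 1\big\{\text{some point of }F\text{ has }|x(k)|=\rho(k)\text{ for all }k\in T\big\}.$$

Average this inequality over $\rho$ uniform in $[1,2]^m$. The mean of each indicator is at most the Lebesgue measure of the projection of $F$ onto the coordinates in $T$, and this is at most $\mathcal H^{m-j}(F)$. By (6),

$$N\le\sum_{j=0}^m2^j\binom mj(2R)^{m-j}\,2^mZ^j=4^m(Z+R)^m.\qquad\square$$

*Proof of Theorem 1:* At stage $n$ there are no constraints, so the families of positive order are empty and $Z=0$. Backward induction with Lemma 3 shows that the hypothesis on dimensions holds almost surely at every stage.

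Let $e_i=\sup_\pi\mathbb E Z(i,\pi)$. Bound the maximum in the definition of $Z$ by a sum, and apply the conditional Jensen inequality to each $j$th root. Lemma 3 gives

$$e_i\le G\,(e_{i+1}+\Lambda^2q/2),\qquad G=m\phi\Lambda^{3m}l.$$

This step uses only the mean of $\sum_sY_s$, so dependence among the $Y_s$ does no harm. Since $G\ge2$ and $e_n=0$, we obtain $e_0\le\Lambda^2qG^n$. By Lemma 4,

$$\mathbb E\big[N^{1/m}\mathbf 1_{\mathcal B_R}\big]\le4\Lambda^2qG^n+4R\le5\Lambda^2qG^n.$$

Finally, $\Lambda\ge120$ implies $5\Lambda^2\le\Lambda^{3n}$ and $m\le\Lambda^{3(m-1)}$. These give the stated moment bound, and (4) follows from Markov's inequality. □

*Proof of Proposition 1:* (i) On $\mathcal Z_B$, the objective is a polynomial that equals $J(x)$. Take any direction of the affine hull of $\mathcal Z_B$ that leaves $x$ fixed. The derivative of the objective in this direction vanishes on the relative interior, and hence on the whole affine hull. The objective is therefore a polynomial in $x$ alone, with the same bound on its degree.

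(ii) The active sets compatible with a given solution are the sets between $\{\lambda>0\}$ and $\{w=0\}$. They are connected by single changes. For two solutions at the same $x$, identity (5) shows that $\{\lambda>0\}\cup\{\tilde\lambda>0\}$ is compatible with both. Thus all the active sets whose regions contain $x$ are connected by single changes.

The regions are finitely many closed sets covering the connected box $[-1,1]^m$, so the search reaches all of them. Each active set has at most $qnl^n$ neighbors. □

*Proof of Corollary 2:* In both parts, the feasible set on the tree is nonempty and compact for each $x\in[-2,2]^m$, so (2) has a solution. The factor $\phi$ is bounded.

In part (i), system (2) gives

$$|y_v|\le\rho|x_v|+O(1),\qquad |p_v|\le\rho|\bar p_v|+O(1+|z_v|).$$

Hence $\mathcal B_R$ always holds with $R=O(1)$.

In part (ii), all feasible states, actions and costs have size $2^{O(n)}$. Compare a solution of (2) with the strictly feasible policy, whose slacks we call $\hat w_v$. By convexity, $\sum_vP_v\lambda_v'\hat w_v$ is at most the difference between their expected costs. Since $P_v\ge2^{-O(n)}$, every multiplier is at most $2^{O(n)}$. By (2), the same holds for every costate. Hence $\mathcal B_R$ always holds with $R=2^{O(n)}$.

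Both claims now follow from (4). □

*Proof of Corollary 3:* Costates are subgradients, so the stated conditions imply $\mathcal B_R$. Apply (4) with $\phi=1$, together with Proposition 1(i). □

## Appendix B: Proofs of the Lower Bounds

Fix an integer $K\ge2$ and put $\vartheta=1/(8K^2)$. Assume that $n\ge256$ and $\sigma\le\min(n^{-2},\vartheta)$. In this appendix, $x_1,\dots,x_m$ denote the coordinates of the current state.

**The stage problems.** We use the following types of stage. Coordinates of the next state beyond the third are nominally zero. All nominal costs are zero, except at the leaf.

| Type | Action | Nominal next state |
|---|---|---|
| start $k$, for $k=1,\dots,m$ | none | $(x_k,0,0)$ |
| wire | none | $(x_1,x_2,0)$ |
| junction | $-4\le u\le4$ | $(x_1,x_2,u)$ |
| left | none | $(x_1,x_3,0)$ |
| right | none | $(x_3,x_2,0)$ |
| leaf | described below | $(0,0,0)$ |

Stage 0 is one of the $m$ starts, chosen uniformly. Stage $n-1$ is the leaf. A junction is always followed by a left or a right stage.

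For $\nu=-1,\dots,K+1$, let $a_\nu=\nu/K-1/2$, and consider the tangent to the parabola $a^2/2$ at $a_\nu$. Let $\varphi_+$ be the maximum of the tangents with $\nu$ even or $\nu\in\{-1,K+1\}$. Define $\varphi_-$ in the same way with $\nu$ odd. The leaf has nominal cost $u$ and constraints

$$u\ge\varphi_+(x_1)+\vartheta x_2,\qquad u\ge\varphi_-(x_1)-\vartheta x_2.$$

These amount to $q=K+5$ linear inequalities. Assumption 1 holds with $\kappa=2\sqrt{K+5}$.

After perturbation, every cost-to-go function is finite and 2-Lipschitz in the $\ell_1$ norm. Indeed, the constant is at most $1+2\sigma$ at the leaf. Each earlier stage adds at most $\sigma$, because it copies each coordinate at most once and its constraints do not involve the state. States reached from $[-2,2]^m$ have coordinates of size at most $4+(n+1)\sigma$. So $\mathcal B_5$ always holds.

**The leaf produces a sawtooth.** Put $\zeta=(\varphi_--\varphi_+)/(2\vartheta)$. The smallest feasible action at the leaf is

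$$\tfrac12(\varphi_++\varphi_-)(x_1)+\vartheta\,|x_2-\zeta(x_1)|.$$

Before perturbation, $\varphi_\pm(a)$ equals $a^2/2$ minus half the squared distance from $a$ to the corresponding points of tangency. Hence $|\zeta|\le2$ everywhere, and $\zeta(a_\nu)=2(-1)^{\nu+1}$ for $0\le\nu\le K$.

Perturbing the right-hand sides changes $\zeta$ by at most $\sigma/\vartheta\le1$. From now on, $\zeta$ denotes the perturbed function. It satisfies $|\zeta|\le3$, and its image on each of the $K$ grid intervals in $[-1/2,1/2]$ contains $[-1,1]$.

**Drivers.** On arrival at a wire, junction or leaf, the coordinates $x_3,\dots,x_m$ are constants, and they enter the cost-to-go only through a separate linear term. We omit them. If $\nu$ stages remain, we call the cost-to-go a *driver of length $r$ and strength $\eta>0$* when it has the form

$$f(x_1,x_2)=h(x_1)+\eta'\,|x_2-\psi(x_1)|+t\,x_2,\qquad\eta'\ge\eta,\tag{9}$$

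and the following two conditions hold.

- The map $\psi$ is a composition of $r$ copies of $\zeta$, with translations before, between and after them. The first and last translations have size at most $\nu\sigma$, and the others have size at most $2\nu\sigma$.
- The coefficient $t$ is a fixed linear combination of the perturbations of the state costs. It satisfies $|t|\le\nu\sigma_0$, where $\sigma_0\le\sigma$ is the largest absolute value of such a perturbation.

The leaf is a driver of length 1 and strength $\eta_0=\vartheta/2$. Placing a wire before a driver preserves its length and strength.

**Lemma 5.** *Suppose that the left stage after a junction leads to a driver of length $r_L$ and strength $\eta\le1$, and that the right stage leads to a driver of length $r_R$ and strength $\eta_R$. Give the right stage probability $\varepsilon=\eta/8$. Let $c_u$ be the cost coefficient of the junction's action, $c_3^L$ that of $x_3$ at the left stage, and $t_L$ the coefficient $t$ of the left driver. If*

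$$|c_u+(1-\varepsilon)(c_3^L+t_L)|\le\eta/2,\tag{10}$$

*then the cost-to-go at the junction is a driver of length $r_L+r_R$ and strength $\varepsilon\eta_R$.*

*Proof of Lemma 5:* Let $d$, $d^L$ and $d^R$ be the offsets of the three stages. As a function of $u$, the objective contains the term

$$(1-\varepsilon)\,\eta_L'\,\big|u+d_3+d_2^L-\psi_L(x_1+d_1+d_1^L)\big|,$$

whose coefficient is at least $7\eta/8$. By (10) and the Lipschitz bound for the right branch, the other terms together have Lipschitz constant at most $\eta/2+2\varepsilon=3\eta/4$ in $u$. The minimizer therefore makes the displayed term vanish. It is feasible, since its absolute value is at most $3+n\sigma$.

Substituting the minimizer gives (9), with $\eta'=\varepsilon\eta_R'$ and

$$\psi(x_1)=\psi_R\big(\psi_L(x_1+d_1+d_1^L)-d_2^L+d_1^R\big)-d_2-d_2^R.$$

If $c_2$, $c_2^L$ and $c_2^R$ are the cost coefficients of $x_2$ at the three stages, then

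$$t=c_2+(1-\varepsilon)c_2^L+\varepsilon(c_2^R+t_R).$$

The required bounds on the translations and on $t$ follow from these formulas. □

**Lemma 6.** *If the starts lead to a driver of length $r$, then $N\ge K^{rm}$.*

*Proof of Lemma 6:* Every translation has size at most $2n\sigma<1/4$, so a translated copy of $[-1,1]$ still contains $[-1/2,1/2]$. Apply the intermediate value theorem once for each further copy of $\zeta$. This gives $K^r$ intervals in $[-3/4,3/4]$, with disjoint interiors, on each of which the image of $\psi$ contains $[-3/4,3/4]$.

After a start, $x_2$ is a constant of size at most $\sigma$. So $x_2-\psi(x_1)$ takes both signs in the interior of each interval. Suppose that $f(\cdot,x_2)$ were affine on one of them. Since $f$ is convex, its subdifferential would be the same at all interior points of that segment. But its derivative in $x_2$ takes both values $t+\eta'$ and $t-\eta'$ there. Each interval therefore has a breakpoint in its interior.

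Up to an affine function, $J$ is thus a sum of $m$ convex piecewise affine functions of separate coordinates, each with at least $K^r$ breakpoints in $(-1,1)$. It has at least $K^{rm}$ affine pieces in the unit box, and Proposition 1(i) completes the proof. □

*Proof of Theorem 2:* Call the leaf *level 0*. Define *level $j+1$* to be a junction followed by a left or a right stage, both of which lead to the same level $j$. Give the right stage probability $\eta_j/8$, where

$$\eta_{j+1}=\eta_j^2/8,\qquad\text{so that}\qquad\eta_j=8\,(128K^2)^{-2^j}.$$

Level $k$ occupies the last $2k+1$ stages. If (10) holds at its $k$ junctions, Lemma 5 shows that it is a driver of length $2^k$ and strength $\eta_k$.

(i) Take $K=2$, so that $q=7$, we may take $\kappa=6$, and $\eta_j=8\cdot2^{-9\cdot2^j}$. Let $k$ be the largest integer with $\eta_k\ge4n\sigma$. It exists because $\eta_0=1/64\ge4/n$.

The inequalities $2^{9\cdot2^k}\le1/\sigma\le2^{2^{n/4}}$ give $k\le n/4$. By maximality, $\eta_{k+1}<4n\sigma\le4\sqrt\sigma$, which gives $2^{2^k}\ge\sigma^{-1/36}$.

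Between the start and level $k$, place $r=\lfloor(n-2-2k)/2\rfloor$ further junctions in succession, each with its left and right stages. If one stage is left over, insert a wire directly after the start. Each new left stage leads through wires to level $k$. Each new right stage has probability $\eta_k/8$ and leads to the next new junction, except that the last one leads to level $k$. After stage 0, at most three types occur at any stage, so $l=m$ exogenous states suffice.

At every junction, the left side of (10) is at most $(n+1)\sigma\le\eta_k/2$. Thus (10) always holds, and the starts lead to a driver of length $(r+1)2^k$. Since $r+1\ge n/5$, Lemma 6 gives

$$N\ge\big(2^{2^k}\big)^{mn/5}\ge\sigma^{-mn/180}.$$

(ii) Choose $K$ with $K^{\alpha m-2}\ge512$, and let $n$ be large enough that $\sigma=n^{-2}\le\vartheta$. Put $k=\lfloor(n-2)/2\rfloor$, and let the starts lead to level $k$, through one wire if needed.

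There are at most $nm^2$ perturbations of state costs. With probability at least $(2n)^{-nm^2}$, all of them have size at most $\sigma/(2n)$. Condition on such values.

At the junction of level $j+1$, condition (10) requires $c_u$ to lie in a fixed interval of length $\eta_j$, whose center is in $[-\sigma/2,\sigma/2]$. This has probability at least $\min(\eta_j,\sigma)/(2\sigma)\ge\eta_j/2$. The coefficients $c_u$ of different levels are independent. So (10) holds at all levels with conditional probability at least

$$\prod_{j<k}\frac{\eta_j}2\ge(128K^2)^{-2^k}.$$

On that event, Lemma 6 gives $N\ge K^{m2^k}$. Hence

$$\mathbb E N^\alpha\ge(2n)^{-nm^2}\Big(\frac{K^{\alpha m-2}}{128}\Big)^{2^k}\ge(2n)^{-nm^2}\,4^{2^k}.$$

Since $k\ge(n-3)/2$, the right side exceeds $2^{2^{n/3}}$ for all large $n$. □

*Proof of Corollary 1:* By Jensen's inequality and Theorem 1,

$$\mathbb E\log N\le m\log\mathbb E N^{1/m}=O\big(n\log(l/\sigma)\big).$$

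The instance of Section 2.2 belongs to the class and has $\log N\ge mn\log l$ almost surely. The instance of Theorem 2(i), with any unused exogenous states given probability zero, also belongs to the class and has $\log N\ge(mn/180)\log(1/\sigma)$. The larger of these two bounds is $\Omega(n\log(l/\sigma))$. □
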